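# Limits of Approximate Dispatching Equilibrium in Multi-Regional Ride-Hailing Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how closely equilibrium can be approached in the ride-hailing dispatching game of Chen and Geroliminis once their restriction of the feasible set is removed. A fleet allocation is a $\rho$-equilibrium if no company can multiply its revenue by more than $\rho$ by redispatching. We construct markets with at most $m$ regions and $m$ companies, using company-specific fares and travel times, that have no $\rho$-equilibrium for $\rho=(1-o(1))\ln m/\ln\ln m$. These markets are *regular*: at fixed demand, an extra empty vehicle always saves less than one vehicle of pickup driving. Every regular market with $m$ regions has a $24\ln(4m)$-equilibrium, so the lower bound is optimal for this class up to a factor $O(\log\log m)$. For regular markets, we also show that the optimal factor with two companies is exactly 2, and that an absolute constant suffices when companies differ only in fleet size.

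## I. Introduction

Ride-hailing companies compete for passengers through the placement of their vehicles. Macroscopic models describe this competition by a few regional relations between fleet, waiting time, and demand [1], [2]. In these models, a very small regional fleet attracts almost nobody, while a very large one saturates demand. Revenue is therefore not concave in the dispatched fleet, and it is unclear whether competing fleets have even an approximately stable allocation.

Existence results for fleet-splitting games usually rely on concavity [3]–[5]. Chen and Geroliminis [1] treat the non-concave Logit model by requiring every company to keep a threshold fleet in every region. Their restricted equilibrium needs fleets large enough to meet all thresholds, and it does not test deviations that leave a region. Approximate equilibria have been studied in bandwidth allocation [6] and in proportional sharing with many players [7]. Unbounded approximation factors are known for weighted congestion games [8], whose strategy sets and cost functions can be designed freely. Closest to our construction, Kawase and Iwasaki [9] show that matching markets with budgets may have no approximately stable outcome. We borrow their device of a chain of small, slowly improving options that competes with one large option. Their argument needs indivisible contracts. A ride-hailing region can instead be shared, so a strong company can satisfy a rival by holding vehicles back.

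This paper asks how far the existence result of [1] can be extended to arbitrary fleets and deviations. Our main result is that no constant approximation factor is possible: with at most $m$ regions and $m$ companies, a factor $(1-o(1))\ln m/\ln\ln m$ can be necessary. The construction defeats sharing by forcing too many companies to depend on the same regions. It is a worst-case example, with light demand and widely varying company-specific fares and travel times. Under a regularity condition that the example satisfies, we prove a nearly matching upper bound of $O(\log m)$. Under the same condition, we obtain the exact factor 2 for duopolies and a constant bound for companies that differ only in fleet size.

Section II recalls the game. Section III gives the lower bounds and Section IV the upper bounds. Section V concludes, and the Appendix contains three deferred proofs.

## II. Static Dispatching Game

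We use the model of [1], with $n$ companies indexed by $i$ and $m$ regions indexed by $j$. All parameters are positive. Company $i$ owns $N_i$ vehicles and chooses a *plan* in

$$\mathcal X_i=\Big\{\mathbf N_i\ge \mathbf 0:\ \sum_j N_i^j\le N_i\Big\}.$$

An empty fleet $V$ gives the waiting time $w^j(V)=\beta^jV^{-c^j}$. The *attraction* of a company is its Logit utility divided by that of public transport:

$$u_i^j=a_i^j\,e^{-\theta^j\lambda_w^j w^j(V_i^j)},\qquad a_i^j=\frac{e^{-\theta^j(\lambda_T^jT_i^j+\lambda_f^jf_i^j)}}{u_{\rm PT}^j},$$

where $T_i^j$ is the travel time and $f_i^j$ the fare. The *level* of region $j$ is $Q^j=1+\sum_r u_r^j$, and the *share* of company $i$ is $s_i^j=u_i^j/Q^j$. A steady state satisfies

$$N_i^j=V_i^j+\big(w^j(V_i^j)+T_i^j\big)D_{\max}^j s_i^j. \tag{1}$$

At $V_i^j=0$, the attraction and the occupied fleet take their limiting value 0. The payoff is

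$$p_i=\sum_jR_i^js_i^j,\qquad R_i^j=f_i^jT_i^jD^j_{\max}.$$

For $\rho\ge1$, a profile $\mathbf N$ of plans is a **$\rho$-equilibrium** if

$$p_i(\mathbf N_i',\mathbf N_{-i})\le\rho\,p_i(\mathbf N)\qquad\text{for all } i \text{ and all }\mathbf N_i'\in\mathcal X_i.$$

We distinguish two properties of a market:

1. **Regularity:** For all $i$, $j$ and $V>0$,
$$D^j_{\max}\,\frac{u_i^j(V)}{1+u_i^j(V)}\,\Big|\frac{dw^j}{dV}\Big|<1. \tag{2}$$
2. **Homogeneity:** $T_i^j$ and $f_i^j$ do not depend on $i$. Fleet sizes may differ.

Regularity extends to all fleet sizes the inequality $1+D_i^j\,\partial w_i^j/\partial V_i^j>0$, with $D_i^j=D^j_{\max}s_i^j$, which [1] obtains above a threshold. It permits high occupancy but excludes the wild-goose-chase regime [10].

The following lemma concerns one region, whose index is omitted. Its proof is in Appendix A.

**Lemma 1.** *In a regular market, the following hold.*

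*(a) Suppose company $i$ dispatches $x$ vehicles and faces a fixed background $q\ge1$, so that $s_i=u_i/(q+u_i)$. Then (1) determines a unique share $\sigma_i(x,q)$. It is continuous, increasing in $x$, and satisfies*

$$\sigma_i(x,q')\le\sigma_i(x,q)\le (q'/q)\,\sigma_i(x,q')\qquad(q\le q'). \tag{3}$$

*(b) Every vector of fleets has a unique steady state. If company $i$ alone adds vehicles, neither its share nor any rival's attraction decreases.*

*(c) Let $\sigma_i=\sigma_i(x_i,q)$. Suppose the numbers $u_i\ge0$ and $s_i=u_i/(1+\sum_ru_r)$ satisfy $s_i\le\sigma_i$ and $u_i\le q\sigma_i/(1-\sigma_i)$ for all $i$. Then they form the steady state of some fleets that do not exceed the $x_i$.*

In every steady state, a company that dispatches $x$ vehicles has the share $\sigma_i(x,1+\sum_{r\ne i}u_r)$.

## III. Non-Existence of Approximate Nash Equilibrium

### A. Reduction to a Menu Game

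In a *menu game*, each region is either a *zone* or *private*, and each company is either *small* or *large*. Company $i$ directly chooses attractions $u_i^j\in[0,A_i^j]$ and earns $\sum_jR_i^ju_i^j/Q^j$. The caps $A_i^j$ and values $R_i^j$ are arbitrary nonnegative numbers.

A company *uses* a region if its attraction there is positive. A small company may use at most one region. A large company may use either one private region or any set of zones.

**Lemma 2.** *Fix $c>0$. If a menu game has no $\rho$-equilibrium, then neither does some regular market with the same companies and regions and with all $c^j=c$. This market can be chosen to satisfy Assumption 2 of [1], namely $0<\partial V_i^j/\partial N_i^j<1$ whenever $N_i^j>0$.*

The proof is in Appendix B.

### B. Markets with Many Companies

Fix an integer $\rho\ge2$ and set

$$g=\Big\lceil\frac{\rho}{\ln\rho}\Big\rceil,\qquad k=\rho+2+g,\qquad n_0=\Big\lceil\frac{k^3}{g}\Big\rceil,\qquad C=\binom{n_0}{k}.$$

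Let $v_z=(1+1/\rho)^{z-1}/(2C)$ for $z\ge1$, and let $Z$ be the first index with $v_Z>2\rho$. Define

$$\Lambda=4\rho^2,\qquad A=(k-1)\Lambda,\qquad H=2kACZv_Z>\Lambda.$$

There are $n_0$ large companies, each with its own private region. Every set $\tau$ of $k$ large companies has a *corridor* of zones $(\tau,1),\dots,(\tau,Z)$. Each zone $(\tau,z)$ with $z<Z$ has its own team of $2\rho$ small companies, called its *guards*. Table I completes the game.

**Table I.** Caps and values. All unlisted entries are zero.

| Company | Region | Cap | Value |
|---|---|---|---|
| Large company $i$ | Its private region | $1$ | $2$ |
| Large company $i\in\tau$ | $(\tau,z)$ | $A$ | $v_z$ |
| Guard of $(\tau,z)$ | $(\tau,z)$ | $1/(2\rho)$ | $\Lambda$ |
| Guard of $(\tau,z)$ | $(\tau,z+1)$ | $H$ | $1$ |

Guards stay in their own zone while it is uncontested, and overwhelm the next zone when they are pushed out. Large companies can therefore earn from a corridor only by keeping its levels low, which tempts all $k$ of them to deviate.

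Suppose that a $\rho$-equilibrium exists. Call a zone *quiet* if its level is at most $\Lambda$.

**Step 1: Behavior of the guards.** For $z<Z$, we claim:

- (G1) If nobody but its own guards uses $(\tau,z)$, then none of them uses $(\tau,z+1)$.
- (G2) If $(\tau,z)$ is not quiet, then $(\tau,z+1)$ has level at least $H$.

In the situation of (G1), the level of $(\tau,z)$ is at most 2 whatever its guards do. Each guard can earn at least $\Lambda/(4\rho)=\rho$ there, so its equilibrium payoff is at least 1. The next zone pays less than 1, which proves (G1).

In the situation of (G2), a guard in $(\tau,z)$ earns less than $1/(2\rho)$. If all $2\rho$ guards use the next zone, they earn less than 1 in total. In either case, some guard earns at most $1/(2\rho)$. By playing its cap in the next zone, whose current level is $Q$, this guard would earn at least $H/(H+Q)$. Hence $H/(H+Q)\le1/2$, which proves (G2).

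**Step 2: Almost all large companies leave their private regions.** Let $S$ be the set of large companies that do not use their private region, and let $P$ be their total payoff. A large company outside $S$ uses no zone and earns at most 1.

Suppose some $k$-set $\tau$ is disjoint from $S$. Applying (G1) along its corridor shows that nobody uses $(\tau,Z)$. A member of $\tau$ could earn $v_ZA/(1+A)>\rho$ there, a contradiction. Thus at most $k-1$ large companies lie outside $S$. Each member of $S$ could earn 1 in its private region, so

$$\rho P\ge n_0-k+1. \tag{4}$$

**Step 3: Their revenue comes from quiet zones.** Let $Y$ be the sum of $v_z$ over all quiet zones $(\tau,z)$. By (G2), the quiet zones of a corridor form an initial segment, and every zone after the first non-quiet one has level at least $H$. Since

$$v_{z+1}=v_1+\frac1\rho\,(v_1+\dots+v_z),$$

the first non-quiet zones have total value at most $Cv_1+Y/\rho=1/2+Y/\rho$. In each later zone, the large companies together have share at most $kA/H$. These zones contribute at most $CZv_Z\,kA/H=1/2$. Therefore

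$$P\le(1+1/\rho)\,Y+1. \tag{5}$$

**Step 4: Quiet zones have little total value.** A large company that plays its cap in all zones obtains a share of at least $A/(A+\Lambda)=(k-1)/k$ in each quiet zone of its corridors. Every corridor belongs to $k$ companies. Summing the equilibrium inequalities over all large companies and using (5) gives

$$(k-1)Y\le\rho\,(P+k-1)\le(\rho+1)Y+\rho k.$$

Thus $Y\le\rho k/g$. Substituting into (4) and (5), and using $\rho+1\le k-2$ and $g\le k$, we obtain

$$n_0\le k-1+\rho+\frac{(\rho+1)\rho k}{g}<2k+\frac{(k-2)k^2}{g}\le\frac{k^3}{g}. \tag{6}$$

This contradicts the choice of $n_0$ and leads to the main result.

**Theorem 1.** *Fix $c>0$. For every integer $\rho\ge2$, there is a regular market with all $c^j=c$ that satisfies Assumption 2 of [1] and has no $\rho$-equilibrium. It has at most $\rho^{(1+o(1))\rho}$ companies and regions. Consequently, as $m\to\infty$, some regular market with at most $m$ companies and $m$ regions has no $\rho$-equilibrium for*

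$$\rho=(1-o(1))\,\frac{\ln m}{\ln\ln m}.$$

*Proof.* By (6), the menu game has no $\rho$-equilibrium, and Lemma 2 converts it into a market. Since $k=(1+o(1))\rho$ and $n_0/k=O(\rho\ln\rho)$,

$$\ln C\le k\ln(en_0/k)\le(1+o(1))\,\rho\ln\rho.$$

Both $n_0$ and $Z=O(\rho\ln(\rho C))$ are polynomially bounded in $\rho$. There are $n_0+CZ$ regions and at most $n_0+2\rho CZ$ companies, which gives the size bound. Inverting it gives the last claim. ∎

The theorem covers the usual exponent $c=1/2$. It also holds if companies must dispatch all their vehicles, because by Lemma 1(b) unused vehicles can be added to any deviation without loss. As it concerns every profile, no choice of thresholds or other selection rule can provide a constant-factor guarantee in all markets.

### C. Markets with Two Identical Companies

A factor of 2 already follows from the classical outbidding argument for Colonel Blotto games. Take $N_1=N_2=1$ and $m\ge2$ identical regions. Put $\varepsilon=1/(3m^2)$ and choose the parameters so that both companies have the attraction

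$$u(V)=\exp\big(\ell(\varepsilon^{-c}-V^{-c})\big),$$

where $\ell$ is large. As in Appendix B, take $D_{\max}$ small enough that the market is regular and every occupied fleet is at most $\varepsilon$.

In any profile, the shares of one company sum to at most $m/2$. Let this company leave a region where its rival has the most vehicles, and exceed the rival's fleet by $3\varepsilon$ everywhere else. This requires at most $1-1/m+3\varepsilon m=1$ vehicles.

In each of these $m-1$ regions, its empty fleet $V$ lies in $[2\varepsilon,1]$. Both the rival and public transport have attraction at most $u(V-\varepsilon)\le e^{-\ell c\varepsilon}u(V)$. The company's shares now sum to at least

$$\frac{m-1}{1+2e^{-\ell c\varepsilon}}. \tag{7}$$

**Theorem 2.** *For every $\rho<2$, some regular homogeneous market with two equal fleets and identical regions has no $\rho$-equilibrium.*

*Proof.* Choose $m$, and then $\ell$, so that (7) exceeds $\rho m/2$. ∎

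## IV. Existence of Approximate Nash Equilibrium

All markets in this section are regular. Fleet sizes are arbitrary, and (1) is treated exactly.

### A. Markets with Many Companies

We let reference levels play the role of prices. The method combines a market equilibrium in lotteries, in the spirit of [11], with randomized rounding [12]. For $\mathbf q\in[2,\infty)^m$, define the *reference value* of a plan $\mathbf x_i$ and its maximum by

$$\Pi_i(\mathbf x_i,\mathbf q)=\sum_jR_i^j\sigma_i^j(x_i^j,q^j),\qquad \pi_i(\mathbf q)=\max_{\mathbf x_i\in\mathcal X_i}\Pi_i(\mathbf x_i,\mathbf q).$$

The *load* of a profile of plans in region $j$ is $L^j=\sum_i\sigma_i^j(x_i^j,q^j)$.

**Lemma 3.** *Let $\bar L\ge1$ and $\gamma>0$. Suppose that the plans $\mathbf x_i\in\mathcal X_i$ have reference values at least $\gamma\pi_i(\mathbf q)$, that all loads are at most $\bar L$, and that $L^j\ge1$ whenever $q^j>2$. Then a $(2+4\bar L/\gamma)$-equilibrium exists.*

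*Proof.* In each region, write $\sigma_i=\sigma_i(x_i,q)$ and set

$$u_i=\frac{(q-1)\,\sigma_i}{\max\{1,L\}}.$$

If $L\ge1$, the resulting level is $q$. Otherwise $q=2$ and the level lies in $[1,2)$. In both cases, $u_i\le q\sigma_i$ and $\sigma_i/(2\bar L)\le s_i\le\sigma_i$. By Lemma 1(c), a feasible profile produces these attractions. Its payoffs satisfy $p_i\ge\gamma\pi_i/(2\bar L)$.

Now let company $i$ deviate. Consider a region where it dispatches $x'$ vehicles and obtains the share $s_i'$.

If it has not added vehicles there, then $s_i'\le s_i$ by Lemma 1(b). If $s_i\ge1/2$, then $s_i'\le2s_i$. In the remaining case, its background before the deviation was at least $q/2$: it equals $q(1-s_i)$ when $L\ge1$, and is at least $1=q/2$ otherwise. By Lemma 1(b), the background has not decreased, so (3) gives $s_i'\le2\sigma_i(x',q)$.

Hence $s_i'\le2s_i+2\sigma_i(x',q)$ in every region. The deviation earns at most $2p_i+2\pi_i\le(2+4\bar L/\gamma)p_i$. ∎

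**Lemma 4.** *Let $K>0$, and let each $\mathcal A_i(\mathbf q)\subseteq\mathcal X_i$ be a nonempty-valued correspondence with closed graph. There are $\mathbf q$ and finitely supported lotteries on the sets $\mathcal A_i(\mathbf q)$ such that $\mathbb E L^j\le K$ for all $j$, with equality whenever $q^j>2$.*

*Proof.* Choose $\bar q>2$ with $\sum_ia_i^j/\bar q<K$ for all $j$. Map $(\mathbf q,\mathbf L)\in[2,\bar q]^m\times[0,n]^m$ to

$$\Big(\arg\max_{\mathbf q'\in[2,\bar q]^m}\sum_jq'^j(L^j-K)\Big)\times\sum_i\operatorname{conv}\big\{(\sigma_i^j(x^j,q^j))_j:\mathbf x\in\mathcal A_i(\mathbf q)\big\}.$$

This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. Its component $\mathbf L$ is the expected load of finitely supported lotteries. If $L^j>K$, then $q^j=\bar q$, which gives the contradiction $L^j\le\sum_ia_i^j/\bar q<K$. If $L^j<K$, then $q^j=2$. ∎

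**Theorem 3.** *Every regular market with $m$ regions has a $24\ln(4m)$-equilibrium, for any number of companies.*

*Proof.* Apply Lemma 4 with $K=2\ln(4m)$, letting $\mathcal A_i(\mathbf q)$ be the set of maximizers of $\Pi_i(\cdot,\mathbf q)$. Draw the plans independently. Each load is a sum of independent variables in $[0,1]$, so $\mathbb E\,t^{L^j}\le\exp((t-1)\mathbb EL^j)$ for $t>0$. Markov's inequality with $t=e$ and $t=1/K$ gives

$$\Pr(L^j\ge eK)\le e^{-K},\qquad \Pr(L^j\le1)\le eKe^{-K}\ \text{ if }q^j>2.$$

The total probability of these events is at most $m(1+eK)e^{-K}\le3me^{-K/2}=3/4$. Some outcome therefore satisfies Lemma 3 with $\gamma=1$ and $\bar L=eK$. Finally, $2+4eK\le24\ln(4m)$. ∎

In a homogeneous market, a larger company can carry out the plan of a smaller one. This allows a rounding with bounded loads, given in Appendix C.

**Theorem 4.** *There is an absolute constant $\rho_0\le10^6$ such that every regular homogeneous market has a $\rho_0$-equilibrium.*

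The constant has not been optimized. The theorem shows that the company-specific parameters in Theorem 1 are necessary.

### B. Markets with Few Competitors per Region

Consider plans $\mathbf x_i$ such that each region receives vehicles from at most $d$ of them. In each region, put

$$\sigma_i=\sigma_i(x_i,1),\qquad s_i=\sigma_i/d,\qquad s_0=1-\sum_rs_r.$$

Every company present satisfies $s_0\ge(1-\sigma_i)/d$. Hence $u_i=s_i/s_0$ is at most $\sigma_i/(1-\sigma_i)$. By Lemma 1(c), a feasible profile produces the shares $s_i$.

**Theorem 5.** *In a regular market, suppose each company has a plan that earns, without rivals, at least a fraction $\gamma$ of its monopoly revenue. If each region receives vehicles from at most $d$ of these plans, then a $(d/\gamma)$-equilibrium exists. In particular, an $n$-equilibrium always exists.*

*Proof.* The profile above gives each company at least $\gamma/d$ of its monopoly revenue. By (3), no deviation earns more than that revenue. ∎

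Together with Theorem 2, this shows that the optimal factor for regular duopolies is exactly 2.

The linear dependence on $d$ is also necessary. In the game of Table I, a large company without rivals does best in its corridors, and a guard without rivals does best in its own zone. These choices have $d=k+2\rho=(3+o(1))\rho$. By properties (i) and (ii) in Appendix B, they yield market plans with $\gamma$ arbitrarily close to 1, although no $\rho$-equilibrium exists.

## V. Conclusion

This paper bounds how far equilibrium existence in the multi-regional dispatching game extends beyond the restricted feasible set. Over regular markets with at most $m$ regions, the best possible approximation factor lies between $(1-o(1))\ln m/\ln\ln m$ and $24\ln(4m)$. Within the regular class, the factor is exactly 2 for two companies, and it remains bounded when companies differ only in fleet size.

Three questions are left open. First, the two bounds in $m$ differ by a factor of order $\log\log m$, and the dependence on the number of companies is known only to lie between $(1-o(1))\ln n/\ln\ln n$ and $n$. Second, the best constant for regular homogeneous markets is undetermined, and we have no example that requires more than 2. Finally, our upper bounds do not cover markets that violate (2).

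## VI. Appendix

### A. Proof of Lemma 1

For $0\le u<a_i$ and $0\le s\le u/(1+u)$, let $F_i(u,s)$ be the right-hand side of (1), where $V$ is the empty fleet with attraction $u$. By (2), its derivative in $V$ at fixed $s$ is positive. Raising first $u$ and then $s$ therefore shows that

$$(u,s)\le(u',s'),\ \ (u,s)\ne(u',s')\quad\Longrightarrow\quad F_i(u,s)<F_i(u',s'). \tag{8}$$

(a) As $V$ increases from 0, the quantity $F_i(u,u/(q+u))$ increases strictly from 0 to infinity. It is jointly continuous in $(V,q)$. This gives uniqueness, continuity, and monotonicity in $x$.

Let $(u,s)$ and $(u',s')$ correspond to the same $x$ and to $q\le q'$. If $u'<u$, then $s'<s$, contrary to (8). Thus $u'\ge u$, and (8) gives $s'\le s$. Moreover, $s\le u'/(q+u')\le(q'/q)s'$.

(b) Map each vector in $\prod_i[0,a_i]$ to the attractions that (a) assigns to the backgrounds $1+\sum_{r\ne i}u_r$. Brouwer's theorem gives a steady state.

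Compare two steady states with levels $Q\le Q'$. By (8), any company with the same fleet in both has $u'\ge u$ and $s'\le s$. The share of public transport also satisfies $1/Q'\le1/Q$. If all fleets agree, the states coincide because the shares sum to 1.

If only the fleet of company $i$ differs, the same sum gives $s_i'\ge s_i$, and hence $u_i'\ge u_i$. By (8), the primed state is the one with the larger fleet. This proves the comparison.

(c) The attraction corresponding to $\sigma_i$ is $q\sigma_i/(1-\sigma_i)$. Thus (8) gives $F_i(u_i,s_i)\le x_i$. Dispatch $F_i(u_i,s_i)$ vehicles and apply uniqueness. ∎

### B. Proof of Lemma 2

We define a market for each integer $\ell\ge2$. Set all $\theta$ and $\lambda$ parameters to 1. Small companies have fleet 1, and large companies have fleet $\ell^{2/c}$. Let $\beta^j=\ell$ in zones and $\beta^j=\ell^{2+2/c}$ in private regions. Write $\eta_i^j=\beta^jN_i^{-c}$. With the caps and values of the menu game, prescribe

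$$a_i^j=(A_i^j+1/\ell)\,e^{\eta_i^j},\qquad f_i^jT_i^j=R_i^j+1/\ell.$$

These equations fix the product of $f_i^j$ and $T_i^j$, and their sum $-\ln(a_i^ju^j_{\rm PT})$. For small enough $u^j_{\rm PT}$, they have positive solutions with $T_i^j\ge2(1+a_i^j)$. An empty fleet $yN_i$ then has the attraction

$$\phi_i^j(y)=(A_i^j+1/\ell)\exp\big(-\eta_i^j(y^{-c}-1)\big).$$

Give all regions the same maximum demand $D$. For fixed $\ell$, the functions $(w+T)u$ and $(w+T)u|w'|$ are bounded on $V>0$. The occupied fleets and the left-hand side of (2) are therefore $O(D)$, uniformly over profiles. Since $\phi_i^j$ is uniformly continuous on $[0,1]$, we can choose $D$ so that the market is regular and every profile satisfies

$$\big|u_i^j-\phi_i^j(N_i^j/N_i)\big|\le1/\ell. \tag{9}$$

To verify Assumption 2, write $\partial\mathbf N/\partial\mathbf V=\mathbf I+\mathbf M$ for the companies present in one region. Then

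$$M_{ii}=Ds_i|w_i'|\big((w_i+T_i)(1-s_i)-1\big)\ge Ds_i|w_i'|,$$

$$M_{ri}=-Ds_i|w_i'|\,(w_r+T_r)s_r\qquad(r\ne i).$$

Thus $\|\mathbf M\|=O(D)$ and $M_{ri}=O(M_{ii})$, uniformly over profiles. The Neumann series gives $\partial V_i/\partial N_i=1-M_{ii}(1+O(D))$, which lies in $(0,1)$ for small $D$.

As $\ell\to\infty$, two properties hold.

*(i) Every limit of a company's attraction vectors is a menu strategy.* The caps are respected by (9). If $\phi_i^j(y)$ stays bounded away from zero, then $1-y=O(1/\eta_i^j)$, because $y^{-c}-1\ge c(1-y)$.

A small company has $\eta_i^j\ge\ell$ everywhere, so at most one of its attractions has a positive limit. If a large company has a positive limit in a private region, every other region receives a fraction $y'=O(\ell^{-2/c})$ of its fleet. Then $y'^{-c}=\Omega(\ell^2)$. Since $\eta_i^j\ge1/\ell$ everywhere, all its other attractions tend to zero.

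*(ii) Every menu strategy is such a limit, through plans with the same support.* For a strategy that uses one region, apply the intermediate value theorem to $\phi_i^j$. A large company has $\eta_i^j=1/\ell$ in each zone, so $\phi_i^j(1/m)\to A_i^j$. It can therefore approach any permitted attractions with at most $N_i/m$ vehicles per zone.

Suppose that infinitely many of these markets have $\rho$-equilibria. By (i), their attractions converge along a subsequence to a menu profile. By (ii), any menu deviation is a limit of market deviations, and by (9) these change each rival's attractions by at most $2/\ell$. Dividing the payoffs by $D$ and taking limits shows that the menu profile is a $\rho$-equilibrium, a contradiction. Hence every sufficiently large $\ell$ gives the required market. ∎

### C. Proof of Theorem 4

We use a standard consequence of the integrality of network flows [13]. Let $y$ be a finite matrix with entries in $[0,1]$, whose columns have nonnegative values and are sorted by decreasing value. Then $y$ can be rounded to a 0–1 matrix so that every entry, column sum, and initial row sum becomes its floor or ceiling. By summation by parts, the total value of a row changes by at most the largest value in its support.

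**Admissible plans.** In a homogeneous market, $\sigma^j$ and $R^j$ do not depend on the company. Call a positive coordinate $x^j$ of a plan a *bid*, with value $R^j\sigma^j(x^j,q^j)$. Let $\mathcal A_i(\mathbf q)$ consist of the feasible plans of two types:

- A *single* plan has one bid, of value at least $\pi_i/200$.
- A *spread* plan has total value in $[\pi_i/20,\pi_i/16]$, and each of its bids has value between $\pi_ix^j/(2N_i)$ and $\pi_i/200$.

This correspondence has a closed graph. To see that it is nonempty, take a maximizer of $\Pi_i$ and delete the bids of value below $\pi_ix^j/(2N_i)$. At least $\pi_i/2$ remains. Either one remaining bid is a single plan, or collecting bids until their value reaches $\pi_i/20$ gives a spread plan. Apply Lemma 4 with $K=60$.

**Giving each company one type.** For each integer power of two $b$, let class $b$ contain the companies with $\pi_i\in[b,2b)$. Number its members by nonincreasing fleet size. For each type, list their probability masses on plans of that type in this order. Cut the list into consecutive blocks of mass 2, the last of which may be incomplete. Block $h$ involves only companies numbered at least $2h-1$.

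Give spread block $h$ to company $2h-1$. Give each complete single block $h\ge2$ to company $2h-2$, and discard the other single blocks. A company without a block keeps the part of its original lottery belonging to its more probable type. Normalize all lotteries.

Each company now draws plans of one type, taken from members of its class whose fleets are no larger than its own. Call a company *exceptional* if it holds an incomplete spread block. Each class has at most one such company. The other companies together have expected load at most $K/2+2K=150$ in each region.

The discarded mass is at most 4 per class. A single plan of class $b$ in region $j$ has share at most $\min\{1,2b/R^j\}$, and it exists only if $b\le200R^j$. These share bounds sum to at most 11 over all $b$. Thus every region with $q^j>2$ retains an expected load of at least $(60-44)/2=8$.

**Rounding.** Reduce each bid until its share is the largest power $2^{-t}$ not exceeding its original share, where $t\ge1$. Call the result an *item* $(j,t)$. This loses at most half of each value and load.

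Let $y$ record the probability that each company uses each item. Round the exceptional rows and the other rows separately. Each of the two roundings changes a region's load by less than $\sum_t2^{-t}=1$. Then let each company keep only its largest item in each region, which again loses at most half. Regions with $q^j>2$ now have load at least $(4-2)/2=1$. The non-exceptional companies have total load at most 151 in every region.

A company of single type receives exactly one item. It can afford this item, whose value is at least $b/400$.

A row of spread type has fractional value in $[b/40,b/8]$, and its items have values at most $b/100$. Its rounded value therefore lies in $[3b/200,b/4]$. An item of value $v$ in this row needs at most $4N_iv/b$ vehicles, so the plan is feasible. After the smaller items in each region are removed, a value of at least $3b/400$ remains.

**Limiting the exceptional load.** Process the exceptional companies by increasing $b$. Each withdraws from the regions where its predecessors already have load at least 100. The predecessors have total value at most $b/4$, so these regions satisfy $\sum_jR^j\le b/400$. The company keeps a value of at least $b/200$. The final exceptional load is at most 101 in each region, and no withdrawal takes a load below 1.

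Every company now has reference value at least $b/400\ge\pi_i/800$. Lemma 3 applies with $\bar L=252$ and $\gamma=1/800$, giving the factor $2+4\cdot252\cdot800<10^6$. ∎
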